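# STRUCTURED PARTITIONING PROBLEMS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

A finite collection of objects, each with one nonnegative attribute, is to be divided into groups of bounded cardinality. The cost of a group depends on its cardinality and on its average or largest attribute. Anily and Federgruen (1991) showed that successively stronger monotonicity, submodularity and concavity assumptions on this cost yield a consecutive optimal partition, a monotone one, and finally an explicit one that does not depend on the cost function. We give a short, self-contained proof of these results. Its main step compares each group with a group of identical objects. The resulting inequality covers both aggregates and replaces seven separate computations. The explicit partition applies when the number of groups is fixed. It also applies when that number is variable, provided that the capacities are equal and the cost formula is nonnegative for an empty group, a condition left implicit in the original.

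---

Many routing and inventory models require a cheapest partition of objects that are ranked by a single attribute. The general problem is NP-hard, but for some cost functions the solution can be written down without evaluating any cost.

**Example 1.** Ten customers are to be served by four vehicles, which can visit at most 2, 3, 3 and 4 customers, and every vehicle is used. Estimate the length of a route by twice the average, or twice the largest, distance of its customers from the depot. Under either estimate it is optimal to list the customers from nearest to farthest and cut the list into groups of 1, 2, 3 and 4.

Anily and Federgruen (1991), hereafter AF, explained this behavior. Their main result gives nested conditions on the group cost under which:

i. some optimal partition is *consecutive*, i.e., its groups are intervals of the ranked list;

ii. some optimal partition is *monotone*, i.e., the lengths of these intervals do not decrease along the list;

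iii. the problem is *extremal*, and is therefore solved by filling the groups greedily from the top of the list.

The purpose of this paper is to prove all of this with less work. For ii and iii, AF estimate the effect of moving objects between two groups seven times: twice in their Lemma 2, and once in each of their Theorems 3, 4, 5, 8 and 9. We estimate it once. A block of objects costs at least as much to add to a group of lower attributes, and at most as much to add to a group of higher attributes, as it would if every member of that group had the block's own aggregate attribute. Properties ii and iii correspond to two choices of the block. To justify the greedy rule, AF use two lexicographic selections and an auxiliary relaxed problem. We maximize one sum of squares instead.

The other ingredients are known. The argument for i is that of Chakravarty, Orlin and Rothblum (1982), as adapted by AF, and the sorting of adjacent groups in ii follows AF. The sum of squares is a standard device from majorization (Marshall and Olkin 1979). The monotone increments used in Lemma 2 are the familiar property of directional concavity (Shaked and Shanthikumar 1990).

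Among later works, Hwang and Rothblum (1996) derive consecutive optima from generalized convexity, and Chang and Hwang (2005) study supermodularity for group averages. Chang et al. (2006) obtain size-ordered optima for Schur convex functions of the group sums. The monograph of Hwang and Rothblum (2012) develops local re-sorting of groups as a general method. We know of no earlier simplification of the proofs of ii and iii, although our detailed comparison is with AF only.

Section 1 fixes the notation. Section 2 solves extremal problems, and Section 3 proves the sufficient conditions for i–iii. Section 4 examines the need for two of the hypotheses. No result from the literature is used in the proofs.

## 1. NOTATION

The objects $x_1,\dots,x_N$ have attributes $0\le r_1\le\dots\le r_N$. For a nonempty set $S$ of objects, let $g(S)$ be its average attribute in problem $\mathbf P^1$ and its largest attribute in problem $\mathbf P^2$. Given $f:\mathbb R_+^2\to\mathbb R$, put

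$$c(S)=f(g(S),|S|),\qquad c(\emptyset)=f(0,0).$$

A partition $\{X_1,\dots,X_L\}$ into nonempty groups costs $\sum_l c(X_l)$. Its *shape* $\mathbf m=(m_1,\dots,m_L)$ lists the cardinalities in nondecreasing order. It is *feasible* if $m_l\le M_l$ for all $l$, where $M_1\le M_2\le\cdots$ are given integer capacities. Both problems ask for a cheapest feasible partition, with $L$ either fixed or variable. We consider only problems that have a feasible partition.

Write $S\prec T$ if every index in $S$ is smaller than every index in $T$. A partition is *consecutive* if its groups can be numbered so that $X_1\prec\dots\prec X_L$. It is *monotone* if this numbering also gives $|X_1|\le\dots\le|X_L|$. Each shape $\mathbf m$ has exactly one monotone partition, denoted $\chi(\mathbf m)$.

A *shift* in a monotone partition moves the last object of one group into the next group. When $L$ is fixed, a shift may not empty a group. When $L$ is variable it may, and the empty group is discarded. A problem is *extremal* if it has a monotone optimal partition and no shift in a monotone partition increases the cost.

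A function $\phi(\theta,m)$ has *antitone differences* (Topkis 1978) if $\phi(\theta',m)-\phi(\theta,m)$ is nonincreasing in $m$ whenever $\theta'\ge\theta$. Equivalently, $\phi(\theta,m')-\phi(\theta,m)$ is nonincreasing in $\theta$ whenever $m'\ge m$. Finally, for $m>0$ let $h(\Theta,m)=f(\Theta/m,m)$. In $\mathbf P^1$, this is the cost of a group of $m$ objects with attribute sum $\Theta$.

## 2. WHEN THE PROBLEM IS EXTREMAL

The algorithm of AF can be stated in terms of shapes.

**Extremal Partitioning Algorithm (EPA).** If $L$ is fixed, set $n_L=N$, compute

$$m_l=\min\{M_l,\;n_l-l+1\},\qquad n_{l-1}=n_l-m_l\qquad(l=L,\dots,1),\tag{1}$$

and return $\chi(\mathbf m)$. If $L$ is variable and all capacities equal $M$, return the monotone partition into $\lceil N/M\rceil$ groups in which every group after the first has $M$ objects.

As in Section 4 of AF, extremality is assumed for all choices of the capacities.

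**Theorem 1.** *Suppose that the given problem is extremal, and that so is every problem with the same objects and costs, a fixed number of groups and arbitrary capacities.*

a. *If $L$ is fixed, the EPA partition is optimal. It is the only feasible monotone partition that satisfies*

$$m_l=M_l\ \text{ or }\ m_{l-1}=1\qquad(l=2,\dots,L).\tag{2}$$

b. *If $L$ is variable and all capacities equal $M$, the EPA partition is optimal.*

**Proof.** First, $\chi(\mathbf m)$ is cheapest among the partitions of any shape $\mathbf m$. To see this, fix the number of groups and take $\mathbf m$ itself as the vector of capacities. The feasible partitions are then those of shape $\mathbf m$, and only $\chi(\mathbf m)$ is monotone.

Now choose an optimal partition of the given problem for which $\sum_l m_l^2$ is largest. By the preceding paragraph we may take it to be $\chi(\mathbf m)$. Suppose that $m_l<M_l$ and that a shift from group $l-1$ to group $l$ is allowed. After the shift each group still respects its own capacity, and this remains true when the groups are renumbered by size, because the capacities are nondecreasing. The new partition is therefore feasible, and by extremality it is optimal. But its sum of squares is larger by $2(m_l-m_{l-1})+2>0$, a contradiction.

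In case b every shift is allowed. Hence $m_l=M$ for all $l\ge2$, which gives the EPA partition.

In case a we have proved (2). For any feasible shape satisfying (2), put $n_l=m_1+\dots+m_l$. Then $m_l\le\min\{M_l,n_l-l+1\}$. Equality holds, since either $m_l=M_l$ or all earlier groups are singletons. The shape is thus the one given by (1). ∎

If $L$ is variable and the capacities differ, apply part a to each feasible value of $L$ and keep the cheapest result.

## 3. SUFFICIENT CONDITIONS FOR $\mathbf P^1$ AND $\mathbf P^2$

We treat the two problems together, using three conditions.

**C1.** $f$ is nondecreasing in $\theta$. In $\mathbf P^1$ it is also concave in $\theta$.

**C2.** On $m\ge1$, either $f$ has antitone differences, or the problem is $\mathbf P^1$ and $h$ has antitone differences.

**C3.** For each $\theta$, the increment $f(\theta,m+1)-f(\theta,m)$ is nonincreasing in the integer $m\ge0$.

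The next lemma is the main step. The quantity $\delta(m)$ in its statement is the cost of adding the block $Y$ to $m$ objects whose attributes all equal $g(Y)$.

**Lemma 1.** *Assume C1 and C2. Let $A\prec Y\prec B$, with $Y$ and $B$ nonempty. Put $y=g(Y)$, $j=|Y|$ and $\delta(m)=f(y,m+j)-f(y,m)$. Then*

$$\bigl[c(A)+c(Y\cup B)\bigr]-\bigl[c(A\cup Y)+c(B)\bigr]\le\delta(|B|)-\delta(|A|).\tag{3}$$

**Proof.** Let $a=|A|$ and $b=|B|$. It suffices to show that

$$c(A\cup Y)-c(A)\ge\delta(a)\qquad\text{and}\qquad c(Y\cup B)-c(B)\le\delta(b).$$

If $A$ is empty, the first inequality reads $f(0,0)\le f(y,0)$, which holds by C1. In proving it we may therefore assume $a\ge1$. Put $\alpha=g(A)$ and $\beta=g(B)$, so that $\alpha\le y\le\beta$.

Suppose that $f$ has antitone differences. For both aggregates, $g(A\cup Y)\ge\alpha$ and $g(Y\cup B)\le\beta$. Using first C1 and then the antitone differences,

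$$\begin{aligned}
c(A\cup Y)-c(A)&\ge f(\alpha,a+j)-f(\alpha,a)\ge\delta(a),\\
c(Y\cup B)-c(B)&\le f(\beta,b+j)-f(\beta,b)\le\delta(b).
\end{aligned}$$

Otherwise the problem is $\mathbf P^1$ and $h$ has antitone differences. Adding $Y$ to a group of $m$ objects with sum $\Theta$ costs

$$D(\Theta,m)=\bigl[h(\Theta+jy,m+j)-h(\Theta,m+j)\bigr]+\bigl[h(\Theta,m+j)-h(\Theta,m)\bigr].\tag{4}$$

Both brackets are nonincreasing in $\Theta$, the first by the concavity in C1 and the second by the antitone differences. Hence

$$\begin{aligned}
c(A\cup Y)-c(A)&=D(a\alpha,a)\ge D(ay,a)=\delta(a),\\
c(Y\cup B)-c(B)&=D(b\beta,b)\le D(by,b)=\delta(b).\qquad∎
\end{aligned}$$

**Theorem 2.** *The following hold for $\mathbf P^1$ and $\mathbf P^2$, with arbitrary capacities and with $L$ fixed or variable.*

a. *Under C1, some optimal partition is consecutive.*

b. *Under C1 and C2, some optimal partition is monotone.*

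c. *Under C1–C3, and with $f(0,0)\ge0$ if $L$ is variable, the problem is extremal.*

**Proof.** a. Any two groups $S,T$ can be replaced, at no extra cost, by two groups with the same union and the same cardinalities, one of which precedes the other.

In $\mathbf P^2$, let $T$ contain the last object of $S\cup T$, and give $S$ the first $|S|$ objects of the union. Neither maximum increases.

In $\mathbf P^1$, let $s$ and $R$ be the attribute sums of $S$ and $S\cup T$. The cost $h(s,|S|)+h(R-s,|T|)$ is concave in $s$, so it is least at the smallest or the largest attainable $s$. These values arise when $S$ receives the first or the last $|S|$ objects of the union.

Let $\operatorname{sp}(S)$ be the largest index in $S$ minus the smallest, and choose an optimal partition that minimizes $\sum_l\operatorname{sp}(X_l)$. If it is not consecutive, the index ranges of two groups $S,T$ overlap. Their replacements $S',T'$ satisfy

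$$\operatorname{sp}(S')+\operatorname{sp}(T')<\operatorname{sp}(S\cup T)\le\operatorname{sp}(S)+\operatorname{sp}(T).$$

The shape, and hence feasibility, is unchanged, so this contradicts the choice of the partition.

b. Start from a consecutive optimal partition. If a group is larger than the group $B$ that immediately follows it, write it as $A\cup Y$ with $A\prec Y$ and $|A|=|B|$, and move $Y$ into $B$. The right side of (3) is zero, so the cost does not increase. This move preserves the shape and interchanges two adjacent cardinalities that were out of order. Finitely many such moves give a monotone partition.

c. By part b, only the shifts remain to be checked. A shift replaces two groups $A\cup Y$ and $B$ by $A$ and $Y\cup B$, where $|Y|=1$ and $|A|<|B|$. By C3, the right side of (3) is nonpositive. If $A$ is empty, discarding it saves a further $f(0,0)\ge0$. ∎

Conditions C1–C3 do not involve the capacities, so Theorem 2 supplies the hypothesis of Theorem 1.

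**Corollary 1.** *Assume C1–C3. The EPA partition is optimal if $L$ is fixed. It is also optimal if $L$ is variable, the capacities are equal and $f(0,0)\ge0$.*

**Remark 1.** Values at $m=0$ are used only for shifts that empty a group, so for fixed $L$ the conditions are needed only for $m\ge1$. The shift computations of AF charge $f(0,0)$ for an emptied group. Under that convention, (3) proves their shift inequality with no sign condition.

AF also state conditions in which concavity in $m$ is imposed on $h$. These need no separate treatment, because they imply C3.

**Lemma 2.** *Let $h:\mathbb R_+^2\to\mathbb R$ and $f(\theta,m)=h(m\theta,m)$. Then C3 holds if $h$ is jointly concave. It also holds if $h$ is concave in each argument and has antitone differences.*

**Proof.** In the first case, $f(\theta,\cdot)$ is the restriction of a concave function to a ray. In the second, define $D$ by (4) with $j=1$ and $y=\theta$. As before, $D$ is nonincreasing in $\Theta$. Both brackets are also nonincreasing in $m$, the first by the antitone differences and the second by concavity in $m$. Hence $f(\theta,m+1)-f(\theta,m)=D(m\theta,m)$ is nonincreasing in $m$. ∎

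If $h$ is given only for $m>0$, the same proof yields C3 for $m\ge1$. Table I locates each of the results of AF on properties i–iii. In particular, their Theorem 3 reduces to the case treated in their Theorem 5, and their Theorems 6 and 10 hold without differentiability.

**Table I. The Results of AF and Their Proofs Here**

| Result in AF | Problem | Hypotheses | Follows from |
|---|---|---|---|
| Lemma 0, Theorem 1 | both | extremality | Theorem 1 |
| Lemma 1, Theorem 7 | both | C1 | Theorem 2a |
| Lemma 2, Theorems 2, 8 | both | C1, C2 | (3), Theorem 2b |
| Theorems 4, 9 | both | C1; $f$ has antitone differences and is concave in $m$ | Theorem 2c |
| Theorem 5 | $\mathbf P^1$ | C1; $h$ has antitone differences; $f$ is concave in $m$ | Theorem 2c |
| Theorem 3 | $\mathbf P^1$ | C1; $h$ has antitone differences and is concave in $m$ | Lemma 2, Theorem 2c |
| Theorems 6, 10 | both | C1; $f$ has antitone differences; $h$ is jointly concave | Lemma 2, Theorem 2c |

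## 4. WHEN EXTREMALITY FAILS

The sign condition in Theorem 2c is not written out in AF, but it cannot be omitted once empty groups are discarded.

**Example 2.** The function $f\equiv-1$ satisfies C1–C3. With $L$ variable, the only optimal partition consists of singletons. It differs from the EPA partition whenever $N\ge2$ and $M\ge2$.

Nor can concavity in the cardinality be weakened.

**Example 3.** Let $m\ge2$, and take $2m$ objects with the same attribute $\theta$. Let $L=2$, with no binding capacities. If the problem is extremal, the shift from shape $(m,m)$ gives

$$f(\theta,m-1)+f(\theta,m+1)\le2f(\theta,m).$$

Together with Theorem 2 and Remark 1, this shows that under C1 and C2, all instances with a fixed number of groups are extremal if and only if C3 holds for $m\ge1$.
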